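# One Online Step Squares the Rate: Sharp Contrast-Independent Bounds for GMsFEM with a Lipschitz Partition of Unity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers for high-contrast diffusion predict the two ingredients of the Generalized Multiscale Finite Element Method (GMsFEM): local Neumann eigenfunctions (offline) and one residual-driven function per neighborhood (online). We determine how accurate this construction can be in terms of $\Lambda$, the first omitted eigenvalue multiplied by the squared coarse mesh size $H^2$. We work without fine-grid error, with a partition of unity whose gradients are $O(1/H)$.

In any dimension, the steady-state energy error is $O(\Lambda^{-1/2})$ offline and $O(\Lambda^{-1})$ after one online step, relative to natural norms of the solution and source. The constants do not depend on the contrast. Our main result is that **neither rate can be improved**. We construct periodic planar media, of contrast $\exp(O(\sqrt\Lambda))$, on which GMsFEM with six eigenfunctions and bilinear hats attains both rates for every nonzero source, once $\Lambda$ is large and $H$ is small. The same media attain the prediction-error term of the Transolver-GMsFEM bound, including its contrast-dependent constant.

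## 1 Introduction

Flow in heterogeneous media leads to elliptic equations whose coefficients span many orders of magnitude. GMsFEM reduces such problems using a few local eigenfunctions, glued by a partition of unity [Efendiev et al., 2011, 2013]. Rudikov et al. [2025] predict these functions by a neural operator. Transolver-GMsFEM [Rudikov et al., 2026] also predicts an **online** correction: one local Dirichlet solve against the offline residual, multiplied by the partition of unity. Its error bound covers the **offline** stage only. It consists of a quoted term of order $H\Lambda^{-1/2}$ and a term measuring the prediction error. We ask what the best possible guarantees for the two stages are.

Existing upper bounds use further hypotheses or other spaces. Efendiev et al. [2011] obtain a rate in terms of $\Lambda$ under additional assumptions, and Abreu et al. [2019] assume regularity expressed through eigenfunction expansions. Li [2019] adds Steklov eigenfunctions. Chung et al. [2015] prove an error reduction for online functions that are not multiplied by the partition of unity. Arbitrarily fast reduction is known with oversampling [Chung et al., 2018; Strehlow et al., 2024]. From Strehlow et al., who use spaces of the type introduced by Babuška and Lipton [2011], we borrow the principle that approximating local harmonic functions gives a contraction.

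The closest lower bound is due to Ye [2026]. It shows that bases of bounded multiplicity and support, chosen from local coefficient data, cannot converge uniformly as $H\to0$. It gives no rate in $\Lambda$. Its hypotheses also exclude online functions, which depend on the source and on the whole coefficient. Like Ye, we pass from local to global errors through periodic correctors. The medium and the local obstruction are different. We prove the following.

- **Contrast-independent upper bounds.** For a Lipschitz partition of unity, Neumann eigenfunctions alone give the rate $\Lambda^{-1/2}$, without oversampling. One online step gains a second factor $\Lambda^{-1/2}$. We also treat predicted bases and single implicit time steps.
- **Matching lower bounds.** One explicit family of planar media attains both rates, for every nonzero source, as $H\to0$.
- **Sharp prediction error.** On that family, the loss term of Rudikov et al. [2026] is attained up to a constant factor.

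## 2 Problem Statement and Motivation

Let $\mathcal D=(0,1)^d$ and $f\in L^2(\mathcal D)$. Let $\kappa\in L^\infty(\mathcal D)$ satisfy $\kappa\ge\kappa_{\min}>0$. For $\tau\in(0,\infty]$, we seek $u\in V=H_0^1(\mathcal D)$ with
$$a_\tau(u,v):=\int_{\mathcal D}\kappa\nabla u\cdot\nabla v+\frac1\tau\int_{\mathcal D}uv=(f,v)\qquad\forall v\in V.\tag{1}$$
The steady-state problem is $\tau=\infty$. A backward Euler step for the heat equation is (1) with source $f+u^{n-1}/\tau$. All local problems are also posed in $H^1$, so the errors below are those of the multiscale reduction alone.

## 3 Preliminaries

The coarse grid consists of cubes of side $H$, and $\omega_i$ is the union of the cubes around node $i$. We write
$$a(u,v)=\int\kappa\nabla u\cdot\nabla v,\qquad s(u,v)=\int\kappa uv.$$
The seminorms of $a$, $s$ and $a_\tau$ are $\|\cdot\|_V$, $\|\cdot\|_s$ and $\|\cdot\|_\tau$. A subdomain is indicated when needed.

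As in the analysis of Rudikov et al. [2026], the partition of unity is Lipschitz and satisfies
$$\sum_i\chi_i=1,\quad 0\le\chi_i\le1,\quad \operatorname{supp}\chi_i\subset\overline{\omega_i},\quad|\nabla\chi_i|\le C_\chi/H,\tag{2}$$
with $C_\chi\ge1$. The multilinear hats are an example.

## 4 Offline GMsFEM

### 4.1 Local Spectral Problem

Let $V_i$ consist of the functions in $H^1(\omega_i)$ that vanish on $\partial\omega_i\cap\partial\mathcal D$. Let $\lambda_1^{\omega_i}\le\lambda_2^{\omega_i}\le\cdots$ be the eigenvalues of $a$ with respect to $s$ on $V_i$. The first $L\ge1$ eigenfunctions span $W_i$, and
$$\Lambda=H^2\min_i\lambda_{L+1}^{\omega_i}.$$

### 4.2 Global Coupling

A predictor supplies $L$-dimensional spaces $\widetilde W_i\subset V_i$. The offline solution $u_{\rm off}$ is the Galerkin solution of (1) in $V_{\rm off}=\sum_i\chi_i\widetilde W_i$.

## 5 Online GMsFEM

Define $\phi_i\in H_0^1(\omega_i)$ by
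$$a_\tau(\phi_i,v)=(f,v)-a_\tau(u_{\rm off},v)\qquad\forall v\in H_0^1(\omega_i).$$
A second predictor supplies $\widetilde\phi_i\in V_i$. The online solution $u_{\rm on}$ is the Galerkin solution in $V_{\rm off}+\operatorname{span}_i\{\chi_i\widetilde\phi_i\}$. We speak of **exact bases** when $\widetilde W_i=W_i$ and $\widetilde\phi_i=\phi_i$.

## 6 Main Results

### 6.1 Prediction Errors

Put $\|g\|_i^2=\|g\|_{V(\omega_i)}^2+H^{-2}\|g\|_{s(\omega_i)}^2$. Let $\varepsilon_{\rm off}$ and $\varepsilon_{\rm on}$ be such that, for all $i$ and all $w\in W_i$,
$$\min_{\widetilde w\in\widetilde W_i}\|w-\widetilde w\|_i\le\varepsilon_{\rm off}\|w\|_{V(\omega_i)},\qquad\|\phi_i-\widetilde\phi_i\|_i\le\varepsilon_{\rm on}\|\phi_i\|_\tau.$$

The bound of Rudikov et al. [2026, Theorem 6.1] uses three other quantities:

- $\mathcal L_{\max}$ is the largest sum, over one neighborhood, of squared sines of the principal angles between $W_i$ and $\widetilde W_i$ in $s$.
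- $(C_PH^2)^{-1}$ is the smallest nonzero local eigenvalue.
- $\overline\Lambda H^{-2}$ is the largest Rayleigh quotient on the spaces $W_i+\widetilde W_i$.

Its prediction term is $2^dC_*\sqrt{\mathcal L_{\max}}\,\|u\|_V$, where $C_*^2=2C_P(\overline\Lambda+C_\chi^2)$. It assumes *constant reproduction*: $1\in\widetilde W_i$ whenever $1\in V_i$.

Under that assumption, the $s$-projection $\widetilde w$ of $w$ satisfies $\|w-\widetilde w\|_s^2\le\mathcal L_{\max}C_PH^2\|w\|_V^2$. Hence we may take $\varepsilon_{\rm off}=C_*\sqrt{\mathcal L_{\max}}$.

### 6.2 Theoretical Guarantees

**Theorem 6.1 (upper bounds).** *Assume (2) and put $\gamma=1+H/\sqrt{\tau\kappa_{\min}}$. With $C$ depending only on $d$ and $C_\chi$,*
$$\|u-u_{\rm off}\|_\tau\le C\gamma\,(\Lambda^{-1/2}+\varepsilon_{\rm off})\Big(\|u\|_V+H\big\|\kappa^{-1/2}(f-u/\tau)\big\|_{L^2}\Big),$$
$$\|u-u_{\rm on}\|_\tau\le C\gamma\,(\Lambda^{-1/2}+\varepsilon_{\rm off}+\varepsilon_{\rm on})\,\|u-u_{\rm off}\|_\tau.$$

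For bounded $\gamma$ and exact online solves, the offline rate is therefore squared, including its learned part. The proof is in Appendix A.

### 6.3 Lower Bounds

For $\delta>0$, consider the planar medium
$$\kappa(x,y)=\frac{\alpha(x/H)}{\alpha(y/H)},\qquad\alpha(t)=\exp\Big(\frac{\operatorname{dist}(t,\mathbb Z)}\delta\Big).\tag{3}$$
Its contrast is $e^{1/\delta}$, independently of $H$.

**Theorem 6.2 (both rates are attained).** *Take (3), $L=6$ and bilinear hats. Fix any nonzero $f\in L^2(\mathcal D)$ and any $\tau\in(0,\infty]$. There are $c,C,\delta_0>0$, depending only on $f$ and $\tau$, such that the following holds for $\delta<\delta_0$ and $H<H_0(\delta,f,\tau)$.*

*(i) We have $c\delta^{-2}\le\Lambda\le C\delta^{-2}$, and with exact bases*
$$\frac c{\sqrt\Lambda}\le\frac{\|u-u_{\rm off}\|_V}{\|u\|_V}\le\frac C{\sqrt\Lambda},\qquad\frac c\Lambda\le\frac{\|u-u_{\rm on}\|_V}{\|u\|_V}\le\frac C\Lambda.$$

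*(ii) For each $\varepsilon\in(0,\delta_0)$, there are constant-reproducing spaces $\widetilde W_i$ with*
$$\mathcal L_{\max}\le C\varepsilon^2e^{-1/(2\delta)},\qquad C_*\sqrt{\mathcal L_{\max}}\le C\varepsilon,\qquad\frac{\|u-u_{\rm off}\|_V}{\|u\|_V}\ge c\,(\Lambda^{-1/2}+\varepsilon).$$

In our setting, the quoted term $C_0H\Lambda^{-1/2}\|f\|_{L^2}$ is thus not a valid bound with $C_0$ independent of $H$. The missing term is exactly of order $\Lambda^{-1/2}\|u\|_V$. The prediction term is sharp, and $C_*$ cannot be replaced by a contrast-independent constant.

The proof is in Appendix B. The medium has a channel along each horizontal grid line, with a bottleneck of size $\delta H$ at each node. A neighborhood that ends at a bottleneck has eigenfunctions that are nearly flat there. Its hat has size $\delta$ there, which produces the offline error. In the online step, the neighborhoods above and below impose zero values along the middle of the channel. They miss a fixed part of the offline error, again with weight $\delta$.

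## 7 Conclusion

For a Lipschitz partition of unity, the optimal contrast-independent rates of this GMsFEM construction in the plane are $\Lambda^{-1/2}$ offline and $\Lambda^{-1}$ after one online step. The lower bounds hold for exact bases and all small $H$, so more accurate prediction and coarse-grid refinement cannot remove them.

Our lower bounds are two-dimensional and use a contrast that grows with $\Lambda$. We do not prove that the dependence of the online bound on prediction errors is sharp, and we do not study accumulation over time steps. The multiscale or predicted partitions of unity used in the experiments of Rudikov et al. [2026] are covered by Theorem 6.1 only when they satisfy (2).

## References

E. Abreu, C. Díaz, and J. Galvis. A convergence analysis of generalized multiscale finite element methods. arXiv:1901.01134, 2019.

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

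I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.*, 9:373–406, 2011.

E. T. Chung, Y. Efendiev, and W. T. Leung. Residual-driven online generalized multiscale finite element methods. *J. Comput. Phys.*, 302:176–190, 2015.

E. T. Chung, Y. Efendiev, and W. T. Leung. Fast online generalized multiscale finite element method using constraint energy minimization. *J. Comput. Phys.*, 2018. arXiv:1706.07093.

D. Cioranescu and P. Donato. *An Introduction to Homogenization*. Oxford University Press, 1999.

Y. Efendiev, J. Galvis, and X.-H. Wu. Multiscale finite element methods for high-contrast problems using local spectral basis functions. *J. Comput. Phys.*, 230:937–955, 2011.

Y. Efendiev, J. Galvis, and T. Y. Hou. Generalized multiscale finite element methods (GMsFEM). *J. Comput. Phys.*, 251:116–135, 2013.

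G. Li. On the convergence rates of GMsFEMs for heterogeneous elliptic problems without oversampling techniques. *Multiscale Model. Simul.*, 2019. arXiv:1802.08873.

A. Rudikov, V. Fanaskov, S. Stepanov, B. Shan, E. Muravleva, Y. Efendiev, and I. Oseledets. Locally subspace-informed neural operators for efficient multiscale PDE solving. arXiv:2505.16030, 2025.

A. Rudikov, S. Stepanov, V. Fanaskov, E. Chung, E. Muravleva, and I. Oseledets. Transolver-GMsFEM: A hybrid framework for high-contrast multiscale PDEs on irregular grids. *NeurIPS*, 2026.

A. Strehlow, C. Ma, and R. Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282, 2024.

C. Ye. An order-one lower bound on the error of scalable generalized multiscale finite element space constructions. arXiv:2607.13888, 2026.

## A Proof of the Upper Bounds

We replace the spectral projection by a smooth spectral filter, which almost commutes with $\chi_i$. We repeatedly use the identity
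$$a(r,\chi^2r)=\|\chi r\|_V^2-\|r\nabla\chi\|_s^2.\tag{4}$$

**Lemma A.1 (local approximation).** *Let $z\in V_i$ and $g\in L^2(\omega_i)$ satisfy $a(z,v)=s(g,v)$ for all $v\in H_0^1(\omega_i)$. There is $w\in W_i$ such that, on $\omega_i$,*
$$\|w\|_V\le\|z\|_V,\qquad\|z-w\|_s\le\frac{CH}{\sqrt\Lambda}\|z\|_V,\qquad\|\chi_i(z-w)\|_V\le\frac C{\sqrt\Lambda}\big(\|z\|_V+H\|g\|_s\big).$$

*Proof.* Write $\chi=\chi_i$, $G=C_\chi/H$, $\lambda=\Lambda/H^2$ and $M=\|g\|_s+G\|z\|_V$. Let $A$ be the $s$-self-adjoint operator of the form $a$ on $V_i$, and let $R=(I+A/\lambda)^{-1}$.

Fix a smooth $m:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. Put $w=m(R)z$ and $r=z-w$. Then $w$ contains only eigenvalues below $\lambda$, and $r$ only eigenvalues above $\lambda/2$. This gives $w\in W_i$ and the first two bounds.

The function $p=\lambda(I-R)z\in V_i$ satisfies $\|p\|_s\le\frac12\sqrt\lambda\,\|z\|_V$ and
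$$s(p,v)+\lambda^{-1}a(p,v)=a(z,v)\qquad\forall v\in V_i.$$
Take $v=\chi^2p\in H_0^1(\omega_i)$. By (4),
$$\|\chi p\|_s^2\le\|g\|_s\|\chi p\|_s+\lambda^{-1}G^2\|p\|_s^2,$$
so $\|\chi p\|_s\le M$.

Next let $q_1,q_2\in L^2(\omega_i)$ and $v_k=Rq_k$. Testing the resolvent equations with $\chi v_2$ and $\chi v_1$ gives
$$s([\chi,R]q_1,q_2)=\lambda^{-1}\int\kappa\nabla\chi\cdot(v_1\nabla v_2-v_2\nabla v_1).$$
Since $\|v_k\|_s\le\|q_k\|_s$ and $\|v_k\|_V\le\frac12\sqrt\lambda\,\|q_k\|_s$, we obtain $\|[\chi,R]\|\le G/\sqrt\lambda$.

Duhamel's formula gives $\|[\chi,e^{itR}]\|\le|t|G/\sqrt\lambda$. For a smooth function $\Phi$, cut off away from $[0,1]$, Fourier inversion then gives $\|[\chi,\Phi(R)]\|\le C_\Phi G/\sqrt\lambda$. Consequently
$$\|\chi\Phi(R)p\|_s\le C_\Phi\big(\|\chi p\|_s+G\lambda^{-1/2}\|p\|_s\big)\le2C_\Phi M.$$
The smooth choices $\Phi(t)=(1-m(t))/(1-t)$ and $\Phi(t)=m(t)/t$ yield $\|\chi r\|_s\le CM/\lambda$ and $\|\chi Aw\|_s\le CM$. Finally, by (4),
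$$\|\chi r\|_V^2=s(g-Aw,\chi^2r)+\|r\nabla\chi\|_s^2\le CM^2/\lambda.\qquad\square$$

*Proof of Theorem 6.1.* For $r\in V_i$,
$$\|\chi_ir\|_\tau\le\|\chi_ir\|_V+(\gamma-1)H^{-1}\|r\|_s\le C\gamma\|r\|_i.$$
Hence, for $z$ and $g$ as in Lemma A.1, some $\widetilde w\in\widetilde W_i$ satisfies
$$\|\chi_i(z-\widetilde w)\|_\tau\le C(\Lambda^{-1/2}+\varepsilon_{\rm off})\big(\gamma\|z\|_{V(\omega_i)}+H\|g\|_{s(\omega_i)}\big).\tag{5}$$

For the offline bound, apply (5) with $z=u|_{\omega_i}$ and $g=(f-u/\tau)/\kappa$. Sum over $i$, using that at most $2^d$ neighborhoods overlap, and apply Céa's lemma.

For the online bound, put $e=u-u_{\rm off}$ and $z_i=e|_{\omega_i}-\phi_i$. The function $\phi_i$ is the $a_\tau$-projection of $e$ onto $H_0^1(\omega_i)$. So both $\phi_i$ and $z_i$ have $\tau$-norm at most $\|e\|_{\tau,\omega_i}$. Moreover, (5) applies to $z_i$ with $g=-z_i/(\tau\kappa)$, and $H\|g\|_s\le(\gamma-1)\|z_i\|_\tau$. Now
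$$u-\Big(u_{\rm off}+\sum_i\chi_i(\widetilde w_i+\widetilde\phi_i)\Big)=\sum_i\chi_i(z_i-\widetilde w_i)+\sum_i\chi_i(\phi_i-\widetilde\phi_i).$$
Finite overlap and Céa's lemma finish the proof. $\square$

## B Proof of the Lower Bounds

### B.1 Setup

Throughout, $\delta$ is small. Constants may depend on $f$ and $\tau$, but not on $\delta$, $H$ or $\varepsilon$. The symbol $\theta$ denotes any quantity bounded by $Ce^{-c/\delta}$, or a function with such an $L^2$ norm. It absorbs fixed powers of $1/\delta$.

We rescale around a node $z$ by $g\mapsto H^{-1}g(z+H\,\cdot)$. Cells become unit squares, $\kappa$ becomes $\alpha(x)/\alpha(y)$, and squared energy norms are multiplied by $H^{-2}$. Set
$$N=(-2,2)^2,\qquad B=(-\tfrac14,\tfrac14)^2,\qquad S=(0,\delta)^2,\qquad(t,\sigma)=(x,y)/\delta.$$
After Lemma B.1, we consider only nodes for which $\overline N$ lies inside the rescaled domain.

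On $B$ we have $\kappa=e^{|t|-|\sigma|}$, and the energy has the same form in both coordinate systems. Norms in $L^2(S)$ refer to $(t,\sigma)\in(0,1)^2$. The functions
$$\xi=\operatorname{sgn}(t)(1-e^{-|t|}),\qquad E=te^{-|t|}$$
have $V(B)$-norms comparable to $1$, and $\xi$ is $\kappa$-harmonic in $B$.

Integration by parts gives the Hardy inequality
$$\int wg^2\le4\delta^2\int w\,(g')^2\tag{6}$$
in two cases:

- $w=e^{-|x-x_0|/\delta}$ and $g(x_0)=0$, on an interval whose closure contains $x_0$;
- $w=e^{|x|/\delta}$ and $g$ has compact support.

### B.2 The Offline Space

**Lemma B.1 (local spectrum).** *We have $(2\delta)^{-2}\le\Lambda\le C\delta^{-2}$ and $C_P\le C\delta^2e^{1/(2\delta)}$. On a neighborhood $(-1,1)^2$ not touching the boundary,*
$$W_i=\operatorname{span}\{1,X(x)\}\otimes Y,\qquad\dim Y=3.$$
*Here $X$ is odd, $X(1/2)=1$, and*
$$\sup|X-\xi|+\int_{-1}^1\alpha\big((X-\xi)^2+(X'-\xi')^2\big)\,dx\le\theta.\tag{7}$$
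*A multiple $Z(t)$ of $X(1)-X(1-\delta t)$ tends to $t-1+e^{-t}$, uniformly on $[0,1]$, as $\delta\to0$.*

*Proof.* The eigenproblem separates. On $[-1,1]$, the weight $\alpha$ has two maxima and $1/\alpha$ has three. By (6), functions vanishing at the maxima have Rayleigh quotient at least $(2\delta)^{-2}$. So at most two and three one-dimensional eigenvalues, respectively, lie below this level. This also holds for boundary neighborhoods. Hence $\Lambda\ge(2\delta)^{-2}$, and seven disjoint bumps in $S$ give $\Lambda\le C\delta^{-2}$.

Away from the boundary, disjoint cutoffs around the maxima show that the two and three lowest eigenvalues are at most $\theta$. This identifies $W_i$. A one-dimensional eigenfunction with nonzero eigenvalue has a zero. By Cauchy–Schwarz, its eigenvalue is at least $(\int\alpha\int\alpha^{-1})^{-1}$, which bounds $C_P$.

The second eigenfunction $X$ in $x$ is odd and can be taken positive on $(0,1]$. Testing with $\xi$ bounds its eigenvalue by $\mu\le C\delta^{-2}e^{-1/(2\delta)}$. Normalize first by $X'(0)=1/\delta$. On $(0,1)$,
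$$\alpha X'=\frac1\delta-\mu\int_0^x\alpha X=\mu\int_x^1\alpha X.$$
Thus $0\le\alpha X'\le1/\delta$ and $0\le X\le2$. The two expressions give $\alpha X'=1/\delta+\theta$ on $(0,3/8)$ and $\alpha X'=\theta$ on $(5/8,1)$. On the remaining interval, $1/\alpha\le\theta$.

It follows that $\int\alpha(X'-\xi')^2\le\theta$, and so $\sup|X-\xi|\le\theta$. Multiply $X$ by a factor $1+\theta$ to get $X(1/2)=1$. Then $(X-\xi)(1/2)=e^{-1/(2\delta)}$, and this constant has weighted norm $\theta$. Inequality (6) at $x_0=1/2$ completes (7).

Finally, the second flux formula shows that $X'(1-\delta t)$ is a multiple of $e^{-t}\int_0^te^{r}(1+\theta)\,dr$. Integration gives the claim on $Z$. $\square$

For $v\in V_{\rm off}$ with exact bases, each slice $v(\cdot,y)$ on $(0,1)$ lies in
$$\operatorname{span}\{1,\ x,\ (1-x)X(x),\ xX(1-x)\}.$$
On $0<t<1$, a basis of this space is $1$, $t$, $(1-\delta t)(1-X(\delta t))$, $tZ(t)$. Let $Q_\delta$ be the orthogonal projection of $L^2(0,1)$ with this kernel. It acts on $L^2(S)$ in the variable $t$. By Lemma B.1, $Q_\delta\to Q_0$ in norm, where
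$$\ker Q_0=\operatorname{span}\{1,\ t,\ e^{-t},\ t^2+te^{-t}\}.$$
In particular, $Q_0E$ and $Q_0(tE)$ are linearly independent. By construction, (7) and Poincaré's inequality,
$$Q_\delta V_{\rm off}=0,\qquad Q_\delta\xi=-\delta\,Q_\delta E+\theta,\qquad\|Q_\delta g\|_{L^2(S)}\le C\|g\|_{V(S)}.\tag{8}$$
The first identity is exact, so it holds however large the coefficients of an offline function are.

**Lemma B.2 (shape of offline functions).** *With exact bases, for each $v\in V_{\rm off}$ there is $b\in\mathbb R$ with*
$$\|v-b(\xi+\delta E)\|_{V(B)}\le\theta\,\|v\|_{V(N)}.$$

*Proof.* Let $\|\cdot\|_I$ be the norm of $L^2(I;\alpha\,dx)$, and put $J(x)=(1-x)(X(x)-1)$. By (7), $J$ and its derivative agree on $(0,1)$, up to $\theta$ in this norm, with
$$-(1-x)e^{-x/\delta}=\xi+\delta E-1$$
and its derivative. A slice $g$ of $v$ or of $\partial_yv$ has the form
$$g(\pm x)=\ell_\pm(x)\pm bJ(x)+b_\pm J(1-x),\qquad0<x<1,$$
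where $\ell_\pm$ are affine and $2b=\ell_+(0)-\ell_-(0)$.

Fix a derivative order $k\in\{0,1\}$. The $k$-th derivatives of the three terms carry all but a fraction $\theta$ of their norms on $(1/4,3/4)$, $(0,1/4)$ and $(3/4,1)$, respectively. Hence each has norm at most $2\|g^{(k)}\|_{(-1,1)}$. For $k=1$, this gives
$$\|g'-b(\xi+\delta E)'\|_{(-1/4,1/4)}\le\theta\|g'\|_{(-1,1)}.$$
For $k=0$, we also use $\sup|\ell_\pm|\le\theta\|\ell_\pm\|_{(0,1)}$ and the formula for $2b$. This gives
$$|b|+\|g\|_{(-1/4,1/4)}\le\theta\|g\|_{(-1,1)}.$$

Apply the first estimate to $v(\cdot,y)$, whose coefficient is $b(y)$. Apply the second to $\partial_yv(\cdot,y)$, whose coefficient is $b'(y)$. Square and integrate over $|y|<1/4$ with weight $1/\alpha(y)$. By (6), we may replace $b(y)$ by $b(0)$. $\square$

### B.3 Local Harmonic Functions

**Lemma B.3 (rigidity).** *If $h$ is $\kappa$-harmonic in $B$, then*
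$$\|\partial_\sigma h\|_{L^2(S)}+\operatorname{dist}_{L^2(S)}\big(h,\operatorname{span}\{1,e^{-t}\}\big)\le\theta\,\|h\|_{V(B)}.$$

*Proof.* We use an exponential weight as in Agmon [1982]. Since $\kappa$ is Lipschitz, $h\in H^2_{\rm loc}$. Put $g=h_y/\alpha(y)$ and $\kappa^*=\alpha(x)\alpha(y)$. The equation for $h$ gives
$$\kappa^*\nabla g=\big(\partial_y(\alpha(x)h_x),\,-\partial_x(\alpha(x)h_x)\big),$$
so $g$ is $\kappa^*$-harmonic. For Lipschitz $\eta$ with compact support in $B$, (4) and (6) yield
$$\int\kappa^*\eta^2g^2\le4\delta^2\int\kappa^*|\nabla\eta|^2g^2.$$
Take $\eta=e^{r/(4\delta)}-1$ with $r=(1/5-\max\{|x|,|y|\})_+$. Then $4\delta^2|\nabla\eta|^2\le(\eta^2+1)/2$, so
$$\int\kappa^*\eta^2g^2\le\int_B\kappa^*g^2\le\|h\|_{V(B)}^2.$$
Since $1/\eta\le\theta$ on $S$, this bounds $\partial_\sigma h$.

Choose $\zeta\in C_c^\infty(0,1)$ with $\int\zeta e^{-\sigma}=1$, and put $\bar h(t)=\int h\zeta e^{-\sigma}\,d\sigma$. The equation gives
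$$(e^t\bar h')'=e^t\int e^{-\sigma}h_\sigma\zeta'\,d\sigma.$$
Hence both $h-\bar h$ and the distance from $\bar h$ to $\operatorname{span}\{1,e^{-t}\}$ are bounded by $C\|\partial_\sigma h\|_{L^2(S)}$. $\square$

Complete $C_c^\infty(\{\sigma>0\})$ in the norm $(\int e^{|t|-\sigma}|\nabla\cdot|^2)^{1/2}$. By (6), this space embeds in $L^2(e^{|t|-\sigma})$. The function $E$ has finite energy on the half-plane. Let $\Psi$ be its energy projection onto this space.

The function $\Psi$ does not depend on $\delta$. It is odd in $t$ and vanishes on both axes. Since $\Psi-E$ is $\kappa$-harmonic, $\Psi$ is real analytic in the open positive quadrant. It is nonzero there, because $(e^tE')'=-1$.

**Lemma B.4 (independence).** *The functions $Q_0E$, $Q_0\Psi$ and $Q_0(t\Psi)$ are linearly independent in $L^2(S)$. The slices of the last two tend to zero in $L^2(0,1)$ as $\sigma\to0$.*

*Proof.* The second claim holds because $\Psi\in H^1(S)$ has zero trace on $\sigma=0$. So $Q_0E$ cannot occur in a linear relation.

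Suppose that $(c_1+c_2t)\Psi(\cdot,\sigma)\in\ker Q_0$ for almost every $\sigma\in(0,1)$. By analyticity, the expansion in $1,t,e^{-t},t^2+te^{-t}$ extends to all $t>0$. Since $\int e^t\Psi^2\,dt<\infty$, only $e^{-t}$ can occur. Since $\Psi(0,\sigma)=0$, its coefficient also vanishes. As $\Psi$ is analytic and nonzero, $c_1=c_2=0$. $\square$

### B.4 Local and Global Estimates

Take exact bases and put $e=u-u_{\rm off}$. Index the corners of the cell $(0,1)^2$ by their coordinates, $j\in\{00,10,01,11\}$. Let $P_j$ be the $a$-projection onto $H_0^1(\omega_j)$. Given $K$, call a node **good** if, after rescaling,

- (G1) $\|u-p\xi\|_{V(B)}\le\theta$ for some $p$ with $1/K\le|p|\le K$;
- (G2) $\|u_{\rm off}\|_{V(N)}\le K$ and $\|e\|_{V(N)}\le K\delta$;
- (G3) $\|\phi_j-P_je\|_{L^2(S)}\le\theta$ for the four corners $j$.

**Lemma B.5 (many nodes are good).** *There are $K,c,C>0$ such that, for $H<H_0(\delta,f,\tau)$, at least $cH^{-2}$ nodes are good and $c\le\|u\|_V\le C$.*

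*Proof.* The harmonic coordinates of the periodic medium are $\xi_1(x)$ and $\xi_2(y)$, where
$$\xi_1'=\frac{\alpha^{-1}}{\int_0^1\alpha^{-1}},\qquad\xi_2'=\frac\alpha{\int_0^1\alpha}.$$
Their mean fluxes are the unit vectors, so the homogenized matrix is the identity for every $\delta$. Let $u_0\in H_0^1(\mathcal D)$ solve $-\Delta u_0+u_0/\tau=f$.

The derivatives $\xi_1',\xi_2'$ are bounded. The periodic homogenization and corrector theorems [Cioranescu and Donato, 1999, Chapters 6 and 8] therefore state that, for fixed $\delta$ and $H\to0$,
$$u\to u_0,\qquad\nabla u-\big(\xi_1'(x/H)\partial_xu_0,\ \xi_2'(y/H)\partial_yu_0\big)\to0\qquad\text{in }L^2(\mathcal D).$$
For finite $\tau$, the compact term $u/\tau$ is moved to the source. Testing (1) with $u$ shows that $\|u\|_V$ and $\|u\|_\tau$ have positive limits independent of $\delta$.

At each node, let $(2p,q)$ be the mean of $\nabla u_0$ over the corresponding copy of $N$. These means approximate $\nabla u_0$ in $L^2$, and $\partial_xu_0\not\equiv0$. Hence a fixed positive fraction of the nodes have $c\le|p|\le C$ and $|q|\le C$.

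The copies of $N$ have bounded overlap. So squared global energy norms control averages over nodes of squared rescaled norms. We use three such averages.

1. The average of $\|u-2p\xi_1-q\xi_2\|_{V(N)}^2$ tends to zero. Direct integration gives $\|2\xi_1-\xi\|_{V(B)}+\|\xi_2\|_{V(B)}\le\theta$.
2. The averages of $\|u_{\rm off}\|_{V(N)}^2$ and $\delta^{-2}\|e\|_{V(N)}^2$ are at most $C$ for small $H$. This follows from $\|u_{\rm off}\|_\tau\le\|u\|_\tau$ and Theorem 6.1, in which $\gamma\to1$ and the source term tends to zero.
3. Before rescaling, $a(\phi_j-P_je,v)=\tau^{-1}(e-\phi_j,v)$ on $H_0^1(\omega_j)$. Friedrichs' inequality gives $\|\phi_j-P_je\|_V\le C(\gamma-1)\|e\|_{\tau,\omega_j}$. Applying it again, with $\delta$ fixed, shows that the average of the squared quantities in (G3) tends to zero.

Chebyshev's inequality, with $K$ large and then $H$ small, proves the lemma. $\square$

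**Lemma B.6 (shape of online functions).** *At a good node, there is $b=p+O(\delta)$ such that, in $L^2(S)$,*
$$\phi_j=-b\delta\,(E+\beta_je^{-t})+\mathrm{const}+\theta\quad(j=00,10),\qquad\phi_j=-b\delta\,\Psi+\theta\quad(j=01,11),$$
*with $|\beta_j|\le C$.*

*Proof.* Apply Lemma B.2 to $u_{\rm off}$. With (G1), it gives
$$\|e-(p-b)\xi+b\delta E\|_{V(B)}\le\theta.\tag{9}$$
By (G2), $|b|\le C$, and then $|p-b|\le C\delta$.

On $B\cap\omega_j$, put $k_j=P_je+b\delta E$ for $j=00,10$, and $k_j=P_je+b\delta\Psi$ otherwise. Each $k_j$ has energy norm $O(\delta)$ and vanishes on $B\cap\partial\omega_j$, which lies on the axes. The functions $P_je-e$, $\xi$ and $\Psi-E$ are $\kappa$-harmonic where they are used. Hence (9) gives
$$|a(k_j,v)|\le\theta\|v\|_V\qquad\forall v\in H_0^1(B\cap\omega_j).$$

Extend $k_j$ to $B$ by odd reflection across the axes that bound $\omega_j$. Since $\kappa$ is even in each variable, the same estimate holds for $v\in H_0^1(B)$. Thus $k_j$ is the sum of a $\kappa$-harmonic function of energy norm $O(\delta)$ and a function of energy norm $\theta$.

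For $j=00,10$, Lemma B.3 and Poincaré's inequality give $k_j=\mathrm{const}+O(\delta)e^{-t}+\theta$. For $j=01,11$, Lemma B.3 gives $\partial_\sigma k_j=\theta$. Since these $k_j$ vanish on $\sigma=0$, we get $k_j=\theta$. Now use (G3). $\square$

**Proposition B.7 (local lower bounds).** *At every good node,*
$$\|u-u_{\rm off}\|_{V(S)}\ge c\delta,\qquad\|u-u_{\rm on}\|_{V(S)}\ge c\delta^2.$$

*Proof.* By (8) and (G1), $Q_\delta u=-p\delta\,Q_\delta E+\theta$. Since $Q_0E\ne0$, the first bound follows from (8).

On $S$, the four hats are
$$\chi_{00}=(1-\delta t)(1-\delta\sigma),\quad\chi_{10}=\delta t(1-\delta\sigma),\quad\chi_{01}=(1-\delta t)\delta\sigma,\quad\chi_{11}=\delta^2t\sigma.$$
Divide the functions $Q_\delta(\chi_j\phi_j)$ by $-b\delta$, $-b\delta^2$, $-b\delta^2$ and $-b\delta^3$, respectively. By Lemma B.6 they become, up to $\theta$,
$$(1-\delta\sigma)F_0,\qquad(1-\delta\sigma)F_1,\qquad\sigma G_0,\qquad\sigma G_1,\tag{10}$$
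where
$$F_0=Q_\delta[(1-\delta t)E],\quad F_1=Q_\delta[tE+\beta_{10}E],\quad G_0=Q_\delta[(1-\delta t)\Psi],\quad G_1=Q_\delta[t\Psi].$$
Here we used that $Q_\delta$ annihilates $1$ and $t$, and maps $(1-\delta t)e^{-t}$ to $\theta$.

Suppose the second bound fails. Then $\|u-u_{\rm on}\|_{V(S)}=o(\delta^2)$ along a sequence of good nodes with $\delta\to0$. We may assume that $\beta_{10}\to\beta$. Apply $Q_\delta$ and divide by $-p\delta$. This gives $F=c_0F_0+c_1F_1$ and $G=c_2G_0+c_3G_1$ with
$$\|Q_\delta E-(1-\delta\sigma)F-\sigma G\|_{L^2(S)}\le o(\delta)+\theta\sum_k|c_k|.\tag{11}$$

The functions (10) converge to
$$Q_0E,\qquad Q_0(tE+\beta E),\qquad\sigma Q_0\Psi,\qquad\sigma Q_0(t\Psi).$$
These limits are linearly independent. Indeed, letting $\sigma\to0$ in a relation eliminates the first two coefficients, and Lemma B.4 eliminates the others. Therefore the $c_k$ are bounded, the right side of (11) is $o(\delta)$, and $F\to Q_0E$.

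Let $\Pi$ subtract the mean in $\sigma$. Since $Q_\delta E-F$ does not depend on $\sigma$, (11) gives
$$\big\|\delta\,\Pi(\sigma F)-c_2\Pi(\sigma G_0)-c_3\Pi(\sigma G_1)\big\|_{L^2(S)}=o(\delta).\tag{12}$$
The three functions here converge to $\Pi(\sigma Q_0E)$, $\Pi(\sigma Q_0\Psi)$ and $\Pi(\sigma Q_0(t\Psi))$.

These limits are also independent. Suppose $\Pi(\sigma g)=0$ for a combination $g$ of the functions in Lemma B.4. Then $\sigma g$ does not depend on $\sigma$ and tends to zero as $\sigma\to0$, so $g=0$. Hence the left side of (12) is at least $c(\delta+|c_2|+|c_3|)$, a contradiction. $\square$

*Proof of Theorem 6.2.* (i) Lemma B.1 gives the size of $\Lambda$. The squares $S$ at different nodes are disjoint. Undo the rescaling and sum Proposition B.7 over the good nodes of Lemma B.5. This gives
$$\|u-u_{\rm off}\|_V\ge c\delta,\qquad\|u-u_{\rm on}\|_V\ge c\delta^2.$$
Since $c\le\|u\|_V\le C$, the relative lower bounds follow. The upper bounds are Theorem 6.1 for small $H$.

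(ii) Fix a nonzero $\zeta\in C_c^\infty(0,1)$. Keep $\widetilde W_i=W_i$ on neighborhoods touching the boundary. On the others, set
$$\widetilde W_i=\operatorname{span}\{1,\ X+\varepsilon\zeta(x/\delta)\}\otimes Y.$$

In $L^2(\alpha\,dx)$, the squared norms of $\zeta(x/\delta)$ and $X$ are of orders $\delta$ and $\delta e^{1/(2\delta)}$, and $X\perp1$. Hence $\mathcal L_{\max}\le C\varepsilon^2e^{-1/(2\delta)}$.

Functions in $\operatorname{span}\{1,X\}$ carry only a fraction $\theta$ of their norm on $(0,\delta)$. They are therefore almost orthogonal to $\zeta(x/\delta)$, which gives $\overline\Lambda\le C\delta^{-2}$. With the bound on $C_P$ in Lemma B.1, we obtain $C_*^2\mathcal L_{\max}\le C\varepsilon^2$.

On $S$, only the third basis function of the slice space changes. It becomes $(1-\delta t)(e^{-t}-\varepsilon\zeta)+\theta$. The corresponding projection $Q$ annihilates the predicted offline space and tends to $Q_0$ as $\delta,\varepsilon\to0$. At every node satisfying (G1), a condition on $u$ alone,
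$$Qu=-p\,Q\big[\delta E+\varepsilon(1-\delta t)\zeta\big]+\theta.$$
The functions $Q_0E$ and $Q_0\zeta$ are independent, because $Q_0E\ne0$ and $\zeta$ is not analytic. Thus $\|u-u_{\rm off}\|_{V(S)}\ge c(\delta+\varepsilon)$. Summing over these nodes proves (ii). $\square$
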